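\documentclass[11pt,a4paper,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\en}{\operatorname{en}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qbin}[3]{\genfrac{[}{]}{0pt}{}{#1}{#2}_{#3}}

\title{\textbf{Asymptotically Sharp Bounds on the Density of\\ Sublinear Codes in Scalar-Invariant Metric Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

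\begin{document}
\maketitle

\begin{abstract}
Equip $\F_{q^m}^n$ with a metric that is invariant under translations and under multiplication by nonzero elements of $\F_{q^m}$, and write $m=\ell s$. If a random $\F_{q^\ell}$-linear code of a given dimension has on average $\lambda$ projective codewords of weight less than $d$, then the density of codes with minimum distance at least $d$ is known to be at most $1/(1+\lambda)$. We determine how far this bound can be improved over the class of all such metrics. For fixed $q^\ell$ and $s$, the best possible bound has order $\lambda^{-s}$ as $\lambda\to+\infty$. As $s\to+\infty$, it converges to $e^{-\lambda}$, uniformly in $\lambda$ and in the field size. If moreover the dimension is far from the multiples of $s$, the density is $e^{-\lambda}+o(1)$ for every metric in the class.
\end{abstract}

\section*{Introduction}

How much does the volume of a ball say about the proportion of good codes in a metric space? Gruica, Horlemann, Ravagnani and Willenborg~\cite{GHRW} studied this question for translation-invariant metrics on $\F_{q^m}^n$ and codes that are linear over a subfield $\F_{q^\ell}$. We call $s=m/\ell$ the \emph{index} of the subfield. Let $\delta$ be the proportion of $\F_{q^\ell}$-linear codes of dimension $k$ that have minimum distance at least $d$. Let $\lambda$ be the average number of nonzero codewords of weight less than $d$, counted up to $\F_{q^\ell}$-multiples; this number sees the metric only through the volume of a ball. By a second moment argument going back to~\cite{GR}, it follows from~\cite[Corollary~2.4]{GHRW} that
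\begin{equation}\label{eq:old}
1-\lambda\le\delta\le\frac1{1+\lambda}.
\end{equation}
The upper bounds for (sub)linear codes in~\cite{GHRW} all come from this estimate, and the authors ask whether they are sharp. Note that~\eqref{eq:old} has the same form for every index.

Finer results are available for particular metrics. For linear codes in the Hamming metric and growing length, Linial and Mosheiff~\cite{LM} estimated higher moments of the weight distribution in the binary case, and Hao, Huang, Livshyts and Tikhomirov~\cite{HHLT} showed that the minimum distance behaves as if the projective codewords were independent. For $\F_q$-linear rank-metric codes, Antrobus and Gluesing-Luerssen~\cite{AGL} computed the asymptotic density of MRD codes with $n=d=2$ and bounded it for other parameters. Recently Asgarli, Duan, Kaplan and Lai~\cite{ADKL} found the limit of $\delta$ as $q\to+\infty$ for $\F_q$-linear rank-metric codes with any fixed parameters; when $\lambda\to1$ it is a proportion of derangements. These works use the explicit shape of the balls or the fact that they come from an algebraic variety. We know of no earlier improvement on the order of the upper bound in~\eqref{eq:old} that holds without such information.

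\paragraph*{Our contribution.} We assume only that the metric is invariant under translations and under multiplication by $\F_{q^m}^*$. This holds for the Hamming, rank and sum-rank metrics, and for the balls it is the hypothesis needed to run the argument of~\cite{GHRW} for all linearity degrees (Remark~\ref{rem:hyp}). Let $\delta^*_{q^\ell,s}(x)$ be the supremum of $\delta$ over all such metrics and all $n,k,d$ with $\lambda\ge x$. This is the best function that can replace $1/(1+x)$ in~\eqref{eq:old}. We show that it is governed by the index.

First, for all $x\ge1$ we have (Corollary~\ref{cor:fixed})
\[
\frac14\left(\frac1{2q^{2\ell}x}\right)^{s}\le\delta^*_{q^\ell,s}(x)\le\left(\frac{2^{16}q^{8m}}{x}\right)^{s}.
\]
Thus, over a fixed alphabet, the exponent $1$ in~\eqref{eq:old} can be raised to $s$ and no further. The lower bound comes from an explicit metric.

Second, we have (Corollary~\ref{cor:limit})
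\[
\lim_{s\to+\infty}\ \sup_{q,\,\ell,\,x>0}\ \bigl|\delta^*_{q^\ell,s}(x)-e^{-x}\bigr|=0.
\]
In other words, $\delta\le e^{-\lambda}+o(1)$ with an error depending on $s$ alone, and $e^{-\lambda}$ cannot be lowered. Since the field size is unrestricted, this also applies when $q$, $\ell$ or $n$ grows and $s$ is large but fixed.

Third, if the distance from $k$ to the nearest multiple of $s$ tends to infinity, then $\delta=e^{-\lambda}+o(1)$ for \emph{every} metric in the class (Corollary~\ref{cor:poisson}). In that range the volume of the ball determines the asymptotic density.

\medskip
\textbf{The outline} is the following. Section~1 fixes the notation and states the results we quote. Section~2 treats a fixed index by Fourier analysis. Section~3 shows that a scalar-invariant ball splits into a part with few additive relations and parts that resemble random subsets of $\F_{q^m}$-subspaces. Section~4 derives the results for large index from this, and Section~5 specializes our bounds to the Hamming and rank metrics.

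\section{Preliminaries}

\subsection{Scalar-Invariant Metrics and Cones}

\begin{notation}
Throughout, $Q=q^\ell$, $F=\F_Q$, $K=\F_{q^m}$ and $V=K^n$. Hence $|K|=Q^s$, and $V$ has dimension $N=ns$ over $F$. We fix $1\le k\le N$, put $c=N-k$, and let $\mC$ be a uniformly random $k$-dimensional $F$-subspace of $V$. A \emph{point} is a one-dimensional $F$-subspace. The symbol $\E$ denotes an expectation, or an average over a finite set. We use the standard estimate $Q^{b(a-b)}\le\qbin abQ\le4Q^{b(a-b)}$.
\end{notation}

\begin{definition}
A translation-invariant metric $D$ on $V$ is \emph{scalar-invariant} if $D(\alpha x,0)=D(x,0)$ for all $\alpha\in K^*$ and $x\in V$. A \emph{cone} is a subset of $V\setminus\{0\}$ that is stable under $K^*$. For a cone $B$ we let
\[
\delta(B):=\Pr[\mC\cap B=\emptyset],\qquad \lambda(B):=\frac{|B|}{Q-1}\cdot\frac{Q^k-1}{Q^N-1}.
\]
\end{definition}

If $D$ is scalar-invariant, then $B=\{x\ne0:D(x,0)<d\}$ is a cone, and $\delta(B)$, $\lambda(B)$ are the numbers $\delta$, $\lambda$ of the introduction. In the notation of~\cite{GHRW} we have $\delta(B)=\delta_q^D(\F_{q^m}^n,q^{\ell k},\ell,d)$. Conversely, every cone arises in this way for any given $d\ge2$: assign weight $d-1$ to its elements and weight $d$ to the other nonzero vectors. Therefore $\delta^*_{Q,s}(x)$ is the supremum of $\delta(B)$ over all $n$, $k$ and all cones $B$ with $\lambda(B)\ge x$.

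\begin{remark}\label{rem:hyp}
The proof of~\eqref{eq:old} counts the elements of a ball up to $F$-multiples, so it tacitly uses that the ball is stable under $F^*$. Requiring this for every divisor $\ell$ of $m$ means that the punctured ball is a cone. If only stability under $F^*$ is assumed, one can regard $V$ as $F^N$ and is in the case $s=1$.
\end{remark}

\subsection{Matroid Theory Tools}

\begin{theorem}[see \cite{Ed1,Ed2}]\label{thm:edmonds}
A matroid on a finite set $S$ has two disjoint bases if and only if $|S\setminus J|\ge2(\rk S-\rk J)$ for all $J\subseteq S$. The set $S$ is a union of two bases if and only if $|J|\le2\rk J$ for all $J\subseteq S$.
\end{theorem}

Let $B$ be an $F^*$-stable set of nonzero vectors in a finite $F$-vector space $U$. Denote by $P_c(B)$ the probability that the kernel of a uniformly random linear map $U\to F^c$ misses $B$. Order the points contained in $B$ linearly. A \emph{broken circuit} is a minimal dependent set of these points with its least element removed.

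\begin{theorem}[Crapo--Rota, Whitney; see \cite{CR,Bj}]\label{thm:whitney}
For any order, let $w_i(B)$ be the number of independent sets of $i$ points of $B$ that contain no broken circuit. Then $w_i(B)$ does not depend on the order, and $P_c(B)=\sum_{i\ge0}(-1)^iw_i(B)Q^{-ci}$.
\end{theorem}

\subsection{Additive Combinatorics Tools}

The facts in this subsection are standard; see~\cite[Chapters 2, 6 and 11]{TV}. Let $G$ be a finite abelian group and $A,A'\subseteq G$. We write $jA$ for the $j$-fold sumset. The \emph{energy} $\en(A,A')$ is the number of solutions of $a_1+a_1'=a_2+a_2'$ with $a_i\in A$ and $a_i'\in A'$. With $\en(A):=\en(A,A)$ we have $\en(A)\le|A|^3$ and $\en(A,A')^2\le\en(A)\en(A')$. \emph{Pl\"unnecke's inequality} says that $|A+A'|\le R|A'|$ implies $|4A|\le R^4|A'|$ for nonempty sets. We also need the graph lemma behind the Balog--Szemer\'edi--Gowers theorem.

\begin{lemma}[see {\cite[Corollary 6.20]{TV}}]\label{lem:paths}
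Let $0<\gamma\le1/2$. In a bipartite graph with two classes of size $M$ and at least $\gamma M^2$ edges, one can choose $\gamma^{O(1)}M$ vertices in each class so that any two chosen vertices from different classes are joined by at least $\gamma^{O(1)}M^2$ walks of length three. The implied constants are absolute.
\end{lemma}

Call a complex function \emph{bounded} if its modulus is at most $1$. For $f:G\to\mathbb C$ put $\partial_yf(x)=f(x+y)\overline{f(x)}$. For $h\in G^p$ put $\partial_h=\partial_{h_1}\cdots\partial_{h_p}$ and $\Sigma h=h_1+\dots+h_p$. The \emph{Gowers norms}, given by $\|f\|_{U^p}^{2^p}=\E_{x,h}\partial_hf(x)$, are nondecreasing in $p$. For bounded $f$ we have $\|f\|_{U^2}^4\le\max_\chi|\E f\chi|^2$, where $\chi$ runs over the characters of $G$. Finally, let $u,b_1,\dots,b_p$ be functions on $G^p$, where $b_i$ is bounded and does not depend on $h_i$. Applying the Cauchy--Schwarz inequality $p$ times gives
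\begin{equation}\label{eq:box}
\Bigl|\E_h\,u(h)\prod_ib_i(h)\Bigr|^{2^p}\le\E_{h^0,h^1\in G^p}\prod_{\omega\in\{0,1\}^p}\mathsf C^{|\omega|}u(h^\omega),
\end{equation}
where $\mathsf C$ is complex conjugation and $h^\omega=(h_1^{\omega_1},\dots,h_p^{\omega_p})$. For $u(h)=f(x+\Sigma h)$ the right-hand side equals $\|f\|_{U^p}^{2^p}$.

\section{Upper and Lower Bounds for a Fixed Index}

\subsection{Sums over a Random Code}

Fix a nondegenerate symmetric $F$-bilinear form on $V$ and a nontrivial additive character $\psi$ of $F$. For $g:V\to\mathbb C$ let $\hat g(\xi)=Q^{-c}\sum_xg(x)\psi(-\xi\cdot x)$. With this normalization,
\[
g(x)=Q^{-k}\sum_\xi\hat g(\xi)\psi(\xi\cdot x),\qquad \sigma(g)^2:=Q^{-c}\sum_x|g(x)|^2=Q^{-k}\sum_\xi|\hat g(\xi)|^2,
\]
and for every $F$-subspace $\Lambda\le V$ we have
\begin{equation}\label{eq:poisson}
\sum_{\xi\in\Lambda}\hat g(\xi)=Q^{-c}|\Lambda|\sum_{x\in\Lambda^\perp}g(x).
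\end{equation}
Any $j$ given independent vectors lie in $\mC$ with probability at most $Q^{-cj}$, and in $\mC^\perp$ with probability at most $Q^{-kj}$.

The next lemma is a counterpart of the degree one case of the Bonami-type inequality of Evra, Kindler and Lifshitz~\cite[Theorem~1.13]{EvKL}, which builds on~\cite{EKL}. We give a direct proof with explicit constants.

\begin{lemma}\label{lem:moment}
Suppose that $\max|g|$, $\max|\hat g|$ and $\sigma(g)$ are at most $M$. For all $t\ge1$ we have
\[
\Bigl|\E\Bigl(\sum_{x\in\mC}g(x)\Bigr)^t\Bigr|\le16\binom{t+2}2Q^{t^2/2}M^t.
\]
\end{lemma}

\begin{proof}
The \emph{relation space} of $x\in V^t$ is $\{a\in F^t:\sum a_ix_i=0\}$. For $R\le F^t$, let $S(R)$ be the sum of $\prod_ig(x_i)$ over the tuples whose relation space contains $R$. We claim that
\begin{equation}\label{eq:SR}
|S(R)|\le Q^{c(t-\dim R)}M^t.
\end{equation}
These tuples are given by $x_i=y(v_i)$, where $v_1,\dots,v_t$ are the images of the unit vectors in $F^t/R$ and $y:F^t/R\to V$ is linear. In the matroid of the $v_i$, choose $A\subseteq\{1,\dots,t\}$ maximizing $|A|-2\rk A$. Compare $A$ with its subsets and its supersets. By Theorem~\ref{thm:edmonds}, the restriction to $A$ has two disjoint bases, and the ground set of the contraction by $A$ is a union of two bases $J_1,J_2$.

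Write $F^t/R=U'\oplus U''$ with $U'=\langle v_i:i\in A\rangle$, and accordingly $v_i=v_i'+v_i''$ and $y=(y',y'')$. Put $a=\dim U'$, $b=\dim U''$ and $u=t-|A|$. For fixed $y'$, Fourier inversion gives
\[
\Bigl|\sum_{y''}\prod_{i\notin A}g(y(v_i))\Bigr|\le Q^{Nb-ku}\sum_{\xi}\prod_{i\notin A}|\hat g(\xi_i)|,
\]
where $\xi=(\xi_i)_{i\notin A}$ runs over the solutions of $\sum\xi_i\otimes v_i''=0$. A solution is determined by its $u-b$ entries outside $J_1$, and also by its $u-b$ entries outside $J_2$. These two groups of entries are disjoint. Apply Cauchy--Schwarz to the two groups and bound the other factors by $M$. The right-hand side is then at most
\[
Q^{Nb-ku}(Q^kM^2)^{u-b}M^{2b-u}=Q^{cb}M^u.
\]
In the same way, the two disjoint bases in $A$ give
\[
\sum_{y'}\prod_{i\in A}|g(y'(v_i))|\le(Q^cM^2)^aM^{|A|-2a}=Q^{ca}M^{|A|}.
\]
This proves~\eqref{eq:SR}.

A tuple with relation space exactly $R$ lies in $\mC^t$ with a probability that depends only on $\dim R$ and is at most $Q^{-c(t-\dim R)}$. The M\"obius function of an interval of length $j$ in the subspace lattice has modulus $Q^{\binom j2}$. By M\"obius inversion and~\eqref{eq:SR}, the moment therefore has modulus at most
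\[
M^t\sum_{R\le R'\le F^t}Q^{\binom{\dim R'/R}2}\le16M^t\sum_{i+j\le t}Q^{i(t-i)+j(t-i-j)+\binom j2}.
\]
There are $\binom{t+2}2$ pairs $(i,j)$, and each exponent is at most $t^2/2$.
\end{proof}

\subsection{The Upper Bound}

A code that misses a large cone should have many large Fourier coefficients of the cone in its dual. The key observation is that fewer than $s$ independent ones cannot suffice. To isolate them we truncate at two levels, in the spirit of the Fuk--Nagaev inequality for sums of independent variables.

\begin{theorem}\label{thm:upper}
Let $B$ be a nonempty cone and let $1\le r\le s$ be an integer. We have
\[
\delta(B)\le\left(\frac{2^{16}Q^{8r}}{\lambda(B)}\right)^r.
\]
\end{theorem}

\begin{proof}
Let $f=1_B$ and $\mu=|B|Q^{-c}=\sigma(f)^2$. Since $\mu\ge\lambda(B)$, it suffices to prove the bound with $\mu$ in place of $\lambda(B)$, and we may assume $\mu\ge2^{16}Q^{8r}$. Put
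\[
\tau_1=\mu^{3/4},\qquad\tau_2=\frac\mu{4Q^{2r}},\qquad\Gamma_i=\{\xi:|\hat f(\xi)|\ge\tau_i\}.
\]
Then $\tau_1\le\tau_2$ and $|\Gamma_i|\le Q^k\mu/\tau_i^2$. Define $g$ by $\hat g=0$ on $\Gamma_1$ and $\hat g=\hat f$ elsewhere. The function $g$ is real, $\max|\hat g|\le\tau_1$, $\sigma(g)\le\mu^{1/2}\le\tau_1$, and
\[
\max|g|\le1+Q^{-k}\sum_{\xi\in\Gamma_1}|\hat f(\xi)|\le1+\mu/\tau_1\le\tau_1.
\]
Apply Lemma~\ref{lem:moment} with $t=4r$ and $M=\tau_1$, and use $16\binom{4r+2}2\le240^r$. Markov's inequality gives
\[
\Pr\Bigl[\Bigl|\sum_{x\in\mC}g(x)\Bigr|\ge\frac\mu4\Bigr]\le\left(\frac{240\cdot256\,Q^{8r}}\mu\right)^r.
\]
Union bounds over independent tuples give
\[
\Pr[\dim\langle\Gamma_1\cap\mC^\perp\rangle\ge2r]\le\mu^{-r},\qquad
\Pr[\dim\langle\Gamma_2\cap\mC^\perp\rangle\ge r]\le(16Q^{4r}/\mu)^r,
\]
where spans are taken over $F$. The three probabilities sum to at most $(2^{16}Q^{8r}/\mu)^r$. It remains to show that $\mC$ meets $B$ when none of the three events occurs.

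Let $\Lambda=\langle\Gamma_2\cap\mC^\perp\rangle$ and $j=\dim\Lambda\le s-1$. The space $\Lambda^\perp$ meets each one-dimensional $K$-subspace in $F$-dimension at least $s-j$. As $B$ is a cone, \eqref{eq:poisson} yields
\[
\sum_{\xi\in\Lambda}\hat f(\xi)=Q^{j-c}|B\cap\Lambda^\perp|\ge\mu\,Q^j\,\frac{Q^{s-j}-1}{Q^s-1}\ge\frac\mu2.
\]
The symmetric difference of $\Lambda$ and $\Gamma_1\cap\mC^\perp$ has at most $Q^{r-1}+Q^{2r-1}\le Q^{2r}$ elements, none of which is in $\Gamma_2$. Hence, by~\eqref{eq:poisson} applied to $f-g$ and $\mC^\perp$,
\[
|\mC\cap B|=\sum_{x\in\mC}g(x)+\sum_{\xi\in\Gamma_1\cap\mC^\perp}\hat f(\xi)>-\frac\mu4+\frac\mu2-Q^{2r}\tau_2=0.\qedhere
\]
\end{proof}

\subsection{The Lower Bound}

\begin{theorem}\label{thm:lower}
Let $1\le j\le k\le N-s$ with $j\equiv k\pmod s$. Let $W'$ be a $K$-subspace of $V$ with $\dim_FW'=c+j$, let $W$ be a $K$-hyperplane of $W'$, and let $B=W'\setminus W$. We have
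\[
\tfrac12Q^{j-1}\le\lambda(B)\le Q^j,\qquad\delta(B)\ge\tfrac14Q^{-js}.
\]
\end{theorem}

\begin{proof}
The space $W'$ exists because $s$ divides $c+j\le N$. The bounds on $\lambda(B)$ follow from
\[
(Q-1)Q^{c+j-1}\le|B|\le Q^{c+j},\qquad \tfrac12Q^{-c}\le\frac{Q^k-1}{Q^N-1}\le Q^{-c}.
\]
Let $T$ be a $j$-dimensional $F$-subspace of $W$. The $k$-dimensional codes meeting $W'$ exactly in $T$ correspond to the $Q^{c(k-j)}$ complements of $W'/T$ in $V/T$, and they all miss $B$. Thus
\[
\delta(B)\ge Q^{c(k-j)}\qbin{c+j-s}jQ\Big/\qbin NkQ\ge\frac{Q^{c(k-j)+j(c-s)}}{4Q^{ck}}=\frac14Q^{-js}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:fixed}
For all $x\ge1$ we have $\frac14(2Q^2x)^{-s}\le\delta^*_{Q,s}(x)\le(2^{16}Q^{8s}/x)^s$.
\end{corollary}

\begin{proof}
Take $r=s$ in Theorem~\ref{thm:upper}. In Theorem~\ref{thm:lower} take the least $j$ with $Q^{j-1}\ge2x$, so that $Q^j<2Q^2x$, together with $k=j$ and $n$ large.
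\end{proof}

\begin{remark}
For $s=1$, even the constant in~\eqref{eq:old} cannot be improved uniformly in $Q$. If $Q$ is even and $h\ge2$ divides $Q$, Denniston~\cite{Den} constructed a nonempty set of points in $\mathrm{PG}(2,Q)$ that meets every line in $0$ or $h$ points. It has $hQ-Q+h$ points. For $n=3$, $k=2$, fixed $h$ and $Q\to+\infty$, the corresponding cone has $\lambda\to h-1$ and $\delta=1-\lambda/h\to1/h$.
\end{remark}

\section{The Additive Structure of Cones}

All bounds in this section are polynomial in $|K|$ and independent of the characteristic. This is what will make our asymptotic results uniform in $Q$.

\subsection{Dense Cones}

We first show that a dense cone contains each fixed configuration about as often as a random set does. The tool is the degree lowering method of Peluse~\cite{Pel} and Peluse--Prendiville~\cite{PP}. The following abstract form of their argument resembles the joint ergodicity criterion of Frantzikinakis~\cite{Fr}. We include a proof because we need it for arbitrary finite abelian groups.

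\begin{lemma}\label{lem:lowering}
Let $t\ge2$ and $0<\theta\le1$. Let $G$ be a finite abelian group, let $Y$ be a random element of $G^t$, and put $\mT(f_1,\dots,f_t)=\E\prod_if_i(Y_i)$. Assume that:
\begin{itemize}
\item[(a)] $Y+(x,\dots,x)$ has the same distribution as $Y$ for all $x\in G$;
\item[(b)] $|\mT(f_1,\dots,f_t)|\le\min_j\|f_j\|_{U^t}$ for all bounded $f_i$;
\item[(c)] $|\mT(\chi_1,\dots,\chi_t)|\le\theta$ for characters $\chi_i$ that are not all trivial.
\end{itemize}
Then $|\mT(f_1,\dots,f_t)-\prod_i\E f_i|\le C\theta^\gamma$ for all bounded $f_i$, where $C,\gamma>0$ depend only on $t$.
\end{lemma}

\begin{proof}
Let $\theta_j\le2$ be the supremum of $|\mT(f_1,\dots,f_t)-\prod\E f_i|$ over bounded functions of which $f_{j+1},\dots,f_t$ are characters. Then $\theta_0\le\theta$, so it suffices to show $\theta_j\le C'\theta_{j-1}^{\gamma'}$ for $1\le j\le t$, with $C',\gamma'>0$ depending only on $t$.

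By multilinearity, at the cost of a factor $3^t$, we may assume that each $f_i$ with $i\ne j$ is the constant $1$ or has mean zero. If all are constant, the difference vanishes by (a). So let $\prod_{i\ne j}\E f_i=0$. Put
\[
\Phi_Y(x)=\prod_{i\ne j}f_i(x+Y_i-Y_j),\qquad\Phi=\E_Y\Phi_Y.
\]
By (a), replacing $f_j$ with any function $\phi$ gives $\mT(\dots,\phi,\dots)=\E_x\phi(x)\Phi(x)$. Taking for $\phi$ the characters, and then $\overline\Phi$, we obtain
\[
\|\Phi\|_{U^2}\le\theta_{j-1}^{1/2},\qquad|\mT(f_1,\dots,f_t)|^2\le\E|\Phi|^2\le\|\Phi\|_{U^t}.
\]
The lemma thus follows by iterating the inequality
\begin{equation}\label{eq:lowering}
\|\Phi\|_{U^{p+2}}^{4^{p+1}}\le\theta_{j-1}+\|\Phi\|_{U^{p+1}}\qquad(p\ge1),
\end{equation}
which we now prove.

For $h\in G^p$ choose a character $\chi_h$ that maximizes the modulus of $a(h)=\E_x\partial_h\Phi(x)\chi_h(x)$. Note that $\partial_h\Phi(x)=\Phi(x+\Sigma h)\prod_ib_i(x,h)$, where $b_i$ is bounded and independent of $h_i$. Hence
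\[
\|\Phi\|_{U^{p+2}}^{2^{p+2}}=\E_h\|\partial_h\Phi\|_{U^2}^4\le\E_h|a(h)|^2=\E_{x,Y}\E_h\,\overline{a(h)}\chi_h(x)\Phi_Y(x+\Sigma h)\prod_ib_i(x,h).
\]
Jensen's inequality and~\eqref{eq:box} give
\[
\|\Phi\|_{U^{p+2}}^{4^{p+1}}\le\E_{h^0,h^1}|a(h^0)|\,|\mT(f_1',\dots,f_t')|,
\]
where $f_j'=\prod_\omega\mathsf C^{|\omega|}\chi_{h^\omega}$ and $f_i'(x)=\prod_\omega\mathsf C^{|\omega|}f_i(x+\Sigma h^\omega)$ for $i\ne j$. The function $f_j'$ is a character, and for $i>j$ the function $f_i'$ is a constant of modulus $1$. So the pairs $(h^0,h^1)$ with $f_j'\ne1$ contribute at most $\theta_{j-1}$.

To bound the other pairs, fix $h^1$ and write $h=h^0$. For $\omega\ne0$, the character $\chi_{h^\omega}$ is independent of some $h_i$. The condition $f_j'=1$ therefore reads $\chi_h=\prod_{i=1}^p\chi_h^{(i)}$, for certain characters $\chi_h^{(i)}$ that are defined for all $h$ and independent of $h_i$. The contribution of these $h$ is at most $\E_h|\E_x\partial_h\Phi(x)\prod_i\chi_h^{(i)}(x)|$. By Cauchy--Schwarz, \eqref{eq:box} and Jensen's inequality, its square is at most
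\[
\E_{x,y}\E_h\,\partial_h(\partial_y\Phi)(x)\prod_i\chi_h^{(i)}(y)\le\E_y\|\partial_y\Phi\|_{U^p}\le\|\Phi\|_{U^{p+1}}^2.
\]
This proves~\eqref{eq:lowering}.
\end{proof}

\begin{theorem}\label{thm:indep}
Let $W$ be a nonzero $K$-subspace of $V$, let $B\subseteq W$ be a cone, and let $\beta=|B|/|W|$. Let $v_1,\dots,v_t\in K^p$ be nonzero and pairwise non-proportional. For a uniformly random $K$-linear map $g:K^p\to W$ we have
\[
\bigl|\Pr[g(v_1),\dots,g(v_t)\in B]-\beta^t\bigr|\le C|K|^{-\gamma},
\]
where $C,\gamma>0$ depend only on $t$.
\end{theorem}

\begin{proof}
We may assume $t\ge2$ and $|K|\ge2t$. Write $W=K\oplus G$ and $g=(\varphi,b)$. We condition on the event that all $\varphi(v_i)$ are nonzero, which fails with probability at most $t/|K|$. Put $u_i=v_i/\varphi(v_i)$ and $Y_i=b(u_i)$. Since $B$ is a cone, $g(v_i)\in B$ if and only if $Y_i$ lies in $\{y\in G:(1,y)\in B\}$. The density of this set in $G$ is within $1/|K|$ of $\beta$. It thus suffices to check the hypotheses of Lemma~\ref{lem:lowering} with $\theta=2t/|K|$.

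For (a), replace $b$ with $b+\varphi(\cdot)x$. For (b), fix $\varphi$ and $j$. For $i\ne j$ choose a linear form $\varphi_i$ with $\varphi_i(u_i)=0$ and $\varphi_i(u_j)=1$. Replace $b$ with $b+\sum_{i\ne j}\varphi_i(\cdot)h_i$ and average over $h\in G^{t-1}$. The $j$-th factor becomes $f_j(b(u_j)+\Sigma h)$, while the $i$-th factor does not depend on $h_i$. So~\eqref{eq:box} gives the bound $\|f_j\|_{U^{t-1}}\le\|f_j\|_{U^t}$.

For (c), write $\chi_i=\psi_K\circ\xi_i$, where $\psi_K$ is a nontrivial additive character of $K$ and the $\xi_i$ are $K$-linear forms on $G$, not all zero. Choose $y\in G$ and a linear form $\varphi'$ such that the numbers $a_i=\xi_i(y)\varphi'(v_i)$ are not all zero. For fixed $\varphi$, the average over $b$ vanishes unless $\sum_i\xi_i(b(u_i))=0$ for all $b$. In that case the choice $b=\varphi'(\cdot)y$ gives
\[
\sum_ia_i\prod_{i'\ne i}\varphi(v_{i'})=0.
\]
The left-hand side is a polynomial of degree $t-1$ in $\varphi$. It is nonzero modulo the linear form $\varphi(v_i)$ whenever $a_i\ne0$. By the Schwartz--Zippel lemma it vanishes with probability at most $t/|K|$, hence with conditional probability at most $2t/|K|$.
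\end{proof}

\subsection{Cones of Large Energy}

The next proof combines the Balog--Szemer\'edi--Gowers argument with a dichotomy familiar from sum-product theory~\cite{BKT}: either a sumset grows by a factor of about $|K|$, or it is already a subspace.

\begin{theorem}\label{thm:energy}
There is an absolute constant $C_0\ge1$ with the following property. Let $0<\eta\le1/2$ and $|K|>\eta^{-C_0}$, and let $B$ be a nonempty cone with $\en(B)\ge\eta|B|^3$. Then some $K$-subspace $W$ satisfies $|W|\le\eta^{-C_0}|B|$ and $|B\cap W|\ge\eta^{C_0}|B|$.
\end{theorem}

\begin{proof}
All implied constants are absolute, and we use freely that $|K|$, and hence $|B|\ge|K|-1$, exceeds a large power of $1/\eta$. The function $\rho(x)=|B\cap(B+x)|/|B|$ is $K^*$-invariant, with $\sum\rho=|B|$ and $\sum\rho^2\ge\eta|B|$. Put
\[
S=\{x\ne0:\rho(x)\ge\eta/2\},\qquad T=\{x:\rho(x)\ge\eta^2/16\}.
\]
Then $S$ is a cone, $|S|\ge\eta|B|/2-1\ge\eta|B|/4$, and $|S|\le|T|\le16\eta^{-2}|B|$.

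Since $\rho$ is positive definite and $\rho(0)=1$, there is a random $K$-linear form $\xi$ on $V$ with $\rho(x)=\E\,\psi_K(\xi(x))$. Averaging over the multiples of $x$ gives
\begin{equation}\label{eq:rho}
\rho(x)\le\Pr[\xi(x)=0]\le\rho(x)+1/|K|.
\end{equation}
By Cauchy--Schwarz and~\eqref{eq:rho}, the average of $\Pr[\xi(x)=\xi(y)=0]$ over $x,y\in S$ is at least $\eta^2/4$. So this probability is at least $\eta^2/8$ for a proportion at least $\eta^2/8$ of the pairs. For these pairs, \eqref{eq:rho} shows that $Kx+Ky\subseteq T$.

Apply Lemma~\ref{lem:paths} to two copies of $S/K^*$, joining the classes of $x$ and $y$ when $Kx+Ky\subseteq T$. We get cones $A,A'\subseteq S$ of size at least $\eta^{O(1)}|B|$ such that, for all $a\in A$ and $a'\in A'$, at least $\eta^{O(1)}|B|^2$ pairs $(x,y)$ satisfy $(a-y,\,y-x,\,x+a')\in T^3$. These triples are distinct and have sum $a+a'$. Hence $|A+A'|\le\eta^{-O(1)}|B|$, and Pl\"unnecke's inequality gives
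\[
|4A|\le\eta^{-O(1)}|B|<(|K|-1)|A|.
\]

Let $x\in3A$. The translates $A+\alpha x$ with $\alpha\in K^*$ lie in $4A$, so two of them intersect. Thus $\alpha' x\in A-A=2A$ for some $\alpha'\in K^*$, and so $x\in2A$. It follows that $4A\subseteq3A\subseteq2A$. Therefore $W=2A$ is a $K$-subspace, of size $|W|=|4A|\le\eta^{-O(1)}|B|$. It contains $A$, because $a=\alpha a+(1-\alpha)a$ for any $\alpha\ne0,1$.

Finally, letting $U$ run over the cosets of $W$,
\[
\frac\eta2|A|\le\sum_{x\in W}\rho(x)=\frac1{|B|}\sum_U|B\cap U|^2\le\max_U|B\cap U|.
\]
So some coset $U$ contains at least $\eta^{O(1)}|B|$ elements of $B$. If $U\ne W$, the same holds for each of the $|K|-1$ distinct cosets $\alpha U$, which is impossible.
\end{proof}

For $a\in F^i$ and $x\in V^i$ we write $a\cdot x=\sum_ja_jx_j$. We let $\mA_i$ be a set of representatives, up to $F$-multiples, of the vectors in $F^i$ with at least two nonzero entries.

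\begin{corollary}\label{cor:decomp}
Let $0<\eta\le1/2$, $L=\eta^{-C_0-1}$ and $|K|>L$. Every nonempty cone $B$ is a disjoint union of cones $B_0,B_1,\dots,B_u$ (with $u\ge0$ and $B_0$ possibly empty) such that the following hold.
\begin{itemize}
\item[(i)] For $h\ge1$ we have $|B_h|\ge|B|/L$, and $B_h$ lies in a $K$-subspace $W_h$ with $|W_h|\le L|B|$.
\item[(ii)] Call $x\in B^i$ \emph{regular} if it is $F$-linearly independent and, for each $a\in\mA_i$ with $a\cdot x\in B$, some $B_h$ with $h\ge1$ contains $a\cdot x$ and all $x_j$ with $a_j\ne0$. The proportion of irregular tuples in $B^i$ is at most $i^2Q^i(\eta^{1/4}+3L^3/|K|)$.
\end{itemize}
\end{corollary}

\begin{proof}
Having chosen $W_1,\dots,W_{h-1}$, let $B'$ be the part of $B$ outside their union. If $\en(B')<\eta|B|^3$, put $B_0=B'$ and stop. Otherwise $|B'|\ge\eta|B|$; apply Theorem~\ref{thm:energy} to $B'$ to get $W_h$, and put $B_h=B'\cap W_h$. This gives (i) and $u\le L$. For $h'<h$ we have $W_h\not\subseteq W_{h'}$, whence
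\begin{equation}\label{eq:meet}
|W_h\cap W_{h'}|\le L|B|/|K|.
\end{equation}

Let $x\in B^i$ be uniformly random. It is dependent with probability at most $Q^i/|B|\le Q^iL^3/|K|$. Now fix $a\in\mA_i$ and two distinct indices $j,j'$ in its support, and condition on the other entries of $x$. As all $B_h$ are cones, we may rescale so that the event $a\cdot x\in B$ reads $x_j+x_{j'}\in B+z$ for a fixed $z$. By Cauchy--Schwarz, the number of such pairs with $x_j\in B_0$ is at most
\[
|B|^{1/2}\en(B_0,B)^{1/2}\le\eta^{1/4}|B|^2.
\]
An element of $V$ has at most $|W_h\cap W_{h'}|$ representations in $B_h+B_{h'}$. By~\eqref{eq:meet}, the number of such pairs taken from two different cones among $B_1,\dots,B_u$ is thus at most $L^3|B|^2/|K|$.

If $a\cdot x\in B$ and neither case occurs for any $j,j'$, then all $x_j$ with $a_j\ne0$ lie in one $B_h$ with $h\ge1$, and $a\cdot x\in B\cap W_h$. Then $a\cdot x\in B_h$, unless $a\cdot x$ lies in two of the subspaces. By~\eqref{eq:meet}, at most $L^3|B|/|K|$ vectors do so, and this last event has probability at most $L^3/|K|$. Summing over $a,j,j'$ proves (ii).
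\end{proof}

\section{Asymptotic Results for Large Index}

\subsection{A Random Model}

Ordinary inclusion--exclusion is of little use here, since the high moments of $|\mC\cap B|$ can be dominated by rare events. We use Theorem~\ref{thm:whitney} with a random order instead.

\begin{notation}
For $\tau\in[0,1]^i$ and $a\in\mA_i$ let $\tau_a=\min\{\tau_j:a_j\ne0\}$. For an $F^*$-stable set $B$ of nonzero vectors, $x\in B^i$, $0\le\beta\le1$ and $\mu\ge0$, put
\[
I_B(x)=\int_{[0,1]^i}\prod_{a\in\mA_i}\bigl(1-\tau_a1_B(a\cdot x)\bigr)\,d\tau,\qquad
\pi_i(\beta)=\int_{[0,1]^i}\prod_{a\in\mA_i}(1-\tau_a\beta)\,d\tau,
\]
and $\Psi(\mu,\beta)=\sum_{i\ge0}(-\mu)^i\pi_i(\beta)/i!$. Both integrals lie in $[0,1]$ and equal $1$ for $i\le1$. Note that $\Psi(\mu,0)=e^{-\mu}$.
\end{notation}

Order the points of $B$ by independent uniform labels in $[0,1]$. An independent tuple $x$ with labels $\tau$ contains a broken circuit exactly when some point $a\cdot x\in B$ with $a\in\mA_i$ has label less than $\tau_a$. These points are distinct from each other and from the $x_j$. Averaging over the labels gives
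\begin{equation}\label{eq:wi}
w_i(B)=\frac1{i!\,(Q-1)^i}\sum_{x\in B^i\text{ independent}}I_B(x).
\end{equation}

\begin{lemma}\label{lem:model}
Let $0\le\beta\le1$ and $\mu=\beta Q^j/(Q-1)$ with $j\in\mathbb Z$. Then $0\le\Psi(\mu,\beta)\le e^{-\mu}$.
\end{lemma}

\begin{proof}
For large $b$, let $H:F^{b+j}\to F^b$ be a uniformly random linear map, and let $X$ be the number of points in its kernel. Form a random set by selecting each point of $F^{b+j}$ independently with probability $\beta$. Averaging Theorem~\ref{thm:whitney} and~\eqref{eq:wi} over this set gives
\[
\E(1-\beta)^X=\sum_{i\ge0}\frac{(-\beta)^i\pi_i(\beta)}{i!\,(Q-1)^iQ^{bi}}\prod_{p=0}^{i-1}(Q^{b+j}-Q^p).
\]
The $i$-th term has modulus at most $\mu^i/i!$, so the sum tends to $\Psi(\mu,\beta)$ as $b\to+\infty$. Moreover $\beta\,\E X\to\mu$. It thus suffices to prove that $\phi(z)=\E z^X$ is at most $e^{-(1-z)\E X}$ on $[0,1]$.

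Let $0<z\le1$ and fix $x\ne0$. By symmetry, $\phi'(z)=\E X\cdot\E[z^{X-1}\mid Hx=0]$. If $Hx=0$, then $X-1=QX'$, where $X'$ counts the kernel points in a fixed hyperplane not containing $x$. The distribution of $X'$ depends neither on the conditioning nor on the hyperplane. We may therefore compute $\E z^{QX'}$ with $H$ unconditioned and the hyperplane uniformly random. Then $\E[QX'\mid H]\le X$. As $y\mapsto z^y$ is convex and nonincreasing, Jensen's inequality gives $\E z^{QX'}\ge\E z^X$. Hence $\phi'/\phi\ge\E X$, and we conclude by integrating from $z$ to $1$. The case $z=0$ follows by continuity.
\end{proof}

The number of factors in $I_B(x)$ grows with $Q$, whereas Theorem~\ref{thm:indep} controls only boundedly many at a time. The following standard consequence of the Bonferroni inequalities (compare~\cite{EGLNV}) shows that this is enough.

\begin{lemma}\label{lem:bonf}
For every $\zeta>0$ there is an integer $T$ with the following property. Let $Z_1,\dots,Z_M$ be random variables and $z_1,\dots,z_M$ numbers, all in $[0,1]$, such that $|\E\prod_{a\in J}Z_a-\prod_{a\in J}z_a|\le\theta$ whenever $|J|\le T$. Then
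\[
\Bigl|\E\prod_a(1-Z_a)-\prod_a(1-z_a)\Bigr|\le\zeta+(M+1)^T\theta.
\]
\end{lemma}

\begin{proof}
Choose $y>0$ with $e^{-y}\le\zeta/2$, and $T\ge1$ with $(y+1)^T/T!\le\zeta/2$. Each product lies between its expansions truncated at degrees $T-1$ and $T$. If $\sum z_a\le y+1$, the two truncations for $z$ differ by at most $\zeta/2$, and the bound follows with $\zeta/2$ in place of $\zeta$. Otherwise apply this to a subfamily with $y\le\sum z_a\le y+1$. It shows that both full products have expectation in $[0,\zeta+(M+1)^T\theta]$.
\end{proof}

\subsection{The Exponential Bound}

\begin{theorem}\label{thm:exp}
For every $\eps>0$ there are $s_0$ and $R$, depending only on $\eps$, such that the following hold for all $s\ge s_0$, all $Q,n,k$, and every cone $B$.
\begin{itemize}
\item[(i)] We have $\delta(B)\le e^{-\lambda(B)}+\eps$.
\item[(ii)] We also have $\delta(B)\ge e^{-\lambda(B)}-\eps$, unless there is a $K$-subspace $W$ with $|\dim_FW-c|\le R$ and $|B\cap W|\ge Q^{-R}|W|$.
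\end{itemize}
\end{theorem}

\begin{proof}
We assume $\eps\le1/2$ and prove the statement with $8\eps$ in place of $\eps$. Write $\delta=\delta(B)$ and $\lambda=\lambda(B)$. By~\eqref{eq:old} we may assume $\eps\le\lambda\le1/\eps$. Below, $o(1)$ denotes a quantity that tends to $0$ as $s\to+\infty$, at a rate depending only on $\eps$. Since $|K|=Q^s$ and $Q\ge2$, we have
\begin{equation}\label{eq:small}
Q^{C}|K|^{-\gamma}=o(1)\quad\text{whenever $C,\gamma>0$ depend only on $\eps$.}
\end{equation}

\emph{Small codes.} Suppose that $Q^k\le\eps^{-2}$. Let $g:K^k\to V$ be a uniformly random $K$-linear map. It is injective on $F^k$ with probability $1-o(1)$, and in that case $g(F^k)$ is distributed as $\mC$. The $M\le\eps^{-2}$ points of $F^k$ remain non-proportional over $K$. Put $\beta=|B|/|V|$. Inclusion--exclusion and Theorem~\ref{thm:indep} give $\delta=(1-\beta)^M+o(1)$, while $\lambda=\beta M+o(1)$. This proves (i). For (ii) take $W=V$, noting that $k\le2\log_2(1/\eps)$ and $\beta\ge\eps^3/2$.

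\emph{Reduction to $P_c(B)$.} From now on $Q^k>\eps^{-2}$. Put $\mu=|B|/((Q-1)Q^c)$. Then $(1-\eps^2)\mu\le\lambda\le\mu$, so that $\eps\le\mu\le2/\eps$ and $0\le\mu-\lambda\le2\eps$. A random linear map $V\to F^c$ is surjective with probability at least $1-Q^{-k}$, and in that case its kernel is distributed as $\mC$. Hence $|\delta-P_c(B)|\le\eps$.

Choose $t\ge1$ with $\sum_{i>t}(2/\eps)^i/i!\le\eps$, put $\zeta=\eps e^{-2/\eps}$, and choose an integer $b>4t$ with $t^22^{t-b/4}\le\zeta$. These numbers depend only on $\eps$. For large $s$ we may apply Corollary~\ref{cor:decomp} with $\eta=Q^{-b}$, so that $L=Q^{b(C_0+1)}$. Put $\mu_h=\mu|B_h|/|B|$ for $h\ge0$. Put $\beta_0=0$, and $\beta_h=|B_h|/|W_h|\ge L^{-2}$ for $h\ge1$.

\emph{A single cone $B_h$.} Let $h\ge1$ and $p\le t$, and let $y\in B_h^p$ be uniformly random. Let $T$ be given by Lemma~\ref{lem:bonf} for $\zeta/t$. For $J\subseteq\mA_p$ with $|J|\le T$, apply Theorem~\ref{thm:indep} to $B_h\subseteq W_h$ and to the vectors of $J$ together with the $p$ unit vectors. Dividing by $\beta_h^p$ gives
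\[
\bigl|\Pr[a\cdot y\in B_h\text{ for all }a\in J]-\beta_h^{|J|}\bigr|\le CL^{2t}|K|^{-\gamma},
\]
with $C,\gamma>0$ depending only on $\eps$. For each $\tau$, apply Lemma~\ref{lem:bonf} with $Z_a=\tau_a1_{B_h}(a\cdot y)$ and $z_a=\tau_a\beta_h$. There are fewer than $Q^t$ variables. Integrating over $\tau$ and using~\eqref{eq:small}, we get for large $s$
\begin{equation}\label{eq:block}
|\E\,I_{B_h}(y)-\pi_p(\beta_h)|\le2\zeta/t.
\end{equation}

\emph{The whole cone.} Let $i\le t$ and let $x\in B^i$ be uniformly random. By Corollary~\ref{cor:decomp}, the choice of $b$ and~\eqref{eq:small}, for large $s$ the tuple $x$ is irregular with probability at most $2\zeta$. Let $x^{(h)}$ be the subtuple of the entries in $B_h$. If $x$ is regular, then it is independent and
\[
I_B(x)=\prod_{h\ge1}I_{B_h}(x^{(h)}).
\]
The lengths of the subtuples are multinomially distributed with probabilities $\mu_h/\mu$. Given which entries fall in which $B_h$, the subtuples are independent and uniform, and at most $t$ of them are nonempty. So~\eqref{eq:wi} and~\eqref{eq:block} give
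\[
\Biggl|w_i(B)Q^{-ci}-\sum_{i_0+\dots+i_u=i}\ \prod_{h=0}^u\frac{\mu_h^{i_h}\pi_{i_h}(\beta_h)}{i_h!}\Biggr|\le4\zeta\,\frac{\mu^i}{i!}.
\]
For $i>t$, both terms on the left lie in $[0,\mu^i/i!]$. Taking the alternating sum and using Theorem~\ref{thm:whitney}, we obtain
\begin{equation}\label{eq:product}
\Bigl|\delta-\prod_{h=0}^u\Psi(\mu_h,\beta_h)\Bigr|\le\eps+4\zeta e^\mu+\eps\le6\eps.
\end{equation}

For $h\ge1$ we have $\mu_h=\beta_hQ^j/(Q-1)$ with $j=\dim_FW_h-c$. By Lemma~\ref{lem:model}, the product in~\eqref{eq:product} is at most $e^{-\mu}\le e^{-\lambda}$. This proves (i). If $u=0$, the product equals $e^{-\mu}\ge e^{-\lambda}-2\eps$. If $u\ge1$, then
\[
|B\cap W_1|\ge L^{-2}|W_1|,\qquad |B|/L\le|W_1|\le L|B|,\qquad \eps Q^c\le|B|\le2Q^{c+1}/\eps.
\]
Thus $W_1$ is a subspace as in (ii), for some $R$ depending only on $\eps$.
\end{proof}

\begin{corollary}\label{cor:poisson}
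Consider any sequence of parameters $(Q,s,n,k)$ and cones $B$ for which the distance from $k$ to the nearest multiple of $s$ tends to infinity. Then $\delta(B)-e^{-\lambda(B)}\to0$.
\end{corollary}

\begin{proof}
The hypothesis forces $s\to+\infty$. For a $K$-subspace $W$ we have $\dim_FW-c\equiv k\pmod s$, so the exception in Theorem~\ref{thm:exp}(ii) eventually cannot occur.
\end{proof}

\begin{corollary}\label{cor:limit}
As $s\to+\infty$ we have $\delta^*_{Q,s}(x)\to e^{-x}$, uniformly in $Q$ and in $x>0$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:exp}(i). For the lower bound let $n=2$ and $k=\lfloor s/2\rfloor$. Each $K^*$-orbit contributes
\[
\frac{Q^k-1}{(Q-1)(Q^s+1)}\le2^{-s/2}
\]
to $\lambda$, and all orbits together contribute at least $2^k-1$. For $x\le2^k-1$ there is thus a cone with $x\le\lambda(B)\le x+2^{-s/2}$, and Corollary~\ref{cor:poisson} applies to it. For larger $x$, the number $e^{-x}$ is itself $o(1)$.
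\end{proof}

\begin{remark}
The value $e^{-x}$ is also approached with $k$ a multiple of $s$. Fix $Q$ and $x$, and let $n=3$ and $k=s$. Take the cone over $\lceil x(Q-1)|K|\rceil$ points of $\mathrm{PG}(2,K)$ lying on $\lceil xQ\rceil$ parabolas $y_2=y_1^2+a$. Then $\lambda\to x$ as $s\to+\infty$. The cone has density $O(1/|K|)$ in every two-dimensional $K$-subspace, so $\delta\to e^{-x}$ by Theorem~\ref{thm:exp}. On the other hand, Corollary~\ref{cor:fixed} shows that the term $\eps$ in Theorem~\ref{thm:exp}(i) cannot be dropped for any fixed $s$.
\end{remark}

\section{Application: Codes in the Hamming and Rank Metrics}

We illustrate the general bounds on codes that meet the Singleton bound.

\begin{corollary}
Let $2\le d\le n$ and $k=s(n-d+1)$.
\begin{itemize}
\item[(i)] Fix $q,\ell,n,d$. Let $\nu=\binom n{d-1}$ for the Hamming metric and $\nu=\qbin n{d-1}q$ for the rank metric. The density $\delta$ of $\F_{q^\ell}$-linear MDS, respectively MRD, codes satisfies
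\[
\limsup_{s\to+\infty}\delta\le\exp\Bigl(-\frac\nu{q^\ell-1}\Bigr).
\]
\item[(ii)] If $n\le m$, then for all $q$ and all $1\le r\le s$ the density of $\F_{q^\ell}$-linear MRD codes is at most
\[
\bigl(2^{19}q^{\ell(8r+1)-(d-1)(n-d+1)}\bigr)^r.
\]
\end{itemize}
\end{corollary}

\begin{proof}
Here $Q^c=q^{m(d-1)}$. In (i) we have $|B|\sim\nu q^{m(d-1)}$, so $\lambda\to\nu/(Q-1)$ and Theorem~\ref{thm:exp} applies. In (ii) the number of words of rank $d-1$ is
\[
\qbin n{d-1}q\prod_{j=0}^{d-2}(q^m-q^j)\ge\tfrac14q^{(d-1)(n-d+1)}Q^c.
\]
Hence $\lambda\ge\frac18q^{(d-1)(n-d+1)-\ell}$, and Theorem~\ref{thm:upper} applies.
\end{proof}

Part (i) replaces the bound $1/(1+\nu q^{-\ell})$ of~\cite[Theorems 4.8 and 5.9]{GHRW}. In part (ii), take $\ell=1$, $r=m=n$ and $d=\lfloor n/2\rfloor+1$. The density of these square MRD codes is then at most $q^{-n^3/4+O(n^2)}$ for every $q$, while~\eqref{eq:old} gives $q^{-n^2/4+O(1)}$.

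\subsection*{Conclusion and Outlook}

For scalar-invariant metrics, the upper bound $1/(1+\lambda)$ has the right order only when the codes are linear over the whole alphabet. Over a fixed alphabet the optimal order is $\lambda^{-s}$, and the optimal bound tends to $e^{-\lambda}$ as the index grows.

Two questions remain open. The constants in Corollary~\ref{cor:fixed} depend on $Q$, and Theorem~\ref{thm:upper} improves on~\eqref{eq:old} only once $\lambda$ exceeds a fixed power of $Q$. We do not know whether $\delta\le C_s\lambda^{-s}$ holds with $C_s$ independent of $Q$. We also do not know the true rate of convergence in Corollary~\ref{cor:limit}; the rate given by our proof is very slow.

\end{document}
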